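# Riemannian Gaussian distributions in high dimension: an elementary route to the normalising factor and the eigenvalue density

Claude

*Autonomous unpublished manuscript*

**Abstract.** Riemannian Gaussian distributions of real, complex and quaternion covariance matrices are log-normal matrix ensembles. Said, Heuveline and Mostajeran used this fact to express their normalising factors, in the limit of large dimension, through the trilogarithm. Existing proofs pass from the solvable complex case to the other two by minimising an energy over probability measures. This paper replaces that step with an inequality which holds in every dimension and takes a few lines to prove. The inequality rests on the observation that adding two increasing vectors widens the gaps between their coordinates. The resulting proof covers every Dyson index $\beta>0$ and gives an error bound. It also restores a term missing from the original formula. The limiting eigenvalue density is then derived from concavity and a residue calculation. Neither proof uses potential theory, large deviations or orthogonal polynomials.

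## I. Introduction

The purpose of this paper is to give short, self-contained proofs of the main results of Said, Heuveline and Mostajeran [1] on Riemannian Gaussian distributions of large covariance matrices.

Fitting such a distribution to data requires its normalising factor [2]. For $N\times N$ matrices, this is an $N$-fold integral, which depends on a dispersion $\sigma$ and on an index $\beta=1,2,4$ (real, complex or quaternion entries). It is the partition function of a log-normal matrix ensemble [1], [3]. The central theorem of [1] evaluates its logarithm to leading order, as $N\to\infty$ with $N\sigma^2$ fixed. A companion result gives the limiting density of eigenvalues.

The proof in [1] has two parts. For $\beta=2$, it quotes an exact formula and a limiting density from [4], where this case is treated by Stieltjes–Wigert polynomials. For other $\beta$, it appeals to the theory of equilibrium measures [5, Ch. 6]. That theory must show that a singular energy has a unique minimiser, and that this minimiser governs both the partition function and the eigenvalues. Said [6] later extended the limit of the normalising factor to other symmetric spaces, again by way of equilibrium measures.

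The contribution here is to remove the variational problem. With $\beta\sigma^2$ held fixed, the integrands for different $\beta$ are powers of a single function. Each integral can be bounded on both sides by the maximum of that function, at slightly different dispersions. The maximum never has to be located or evaluated: it only serves to compare any $\beta$ with $\beta=2$, where the integral is a sum of ordinary Gaussian integrals.

Several ingredients come from earlier work. The exact formula for $\beta=2$ is known from non-intersecting random walks and Chern–Simons theory [7]–[9]. Its extension in Lemma 2 below appears in [10], and the proof given here is essentially that of [6] and [11]. The principle that a partition function grows like the maximum of its integrand is classical [5], [12], [13]. The widening of gaps under addition of ordered vectors is a step in the large deviation lower bound of Ben Arous and Guionnet [14] (see also [15, Sec. 2.6]). The point of Lemma 1 is that this step, combined with a small change of dispersion, is enough on its own. Sources for the eigenvalue density are discussed after Proposition 3.

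Section II fixes the notation. Section III states the results and compares them with those printed in [1]. Section IV draws a consequence for maximum-likelihood estimation. Appendix A contains the proofs of the propositions. The separate discussion of block-Toeplitz matrices in [1] is not revisited.

## II. Notation and background

Write $\mathcal P_N^\beta$ for the positive-definite $N\times N$ matrices with real, complex or quaternion entries, according as $\beta=1,2,4$, and put $N_\beta=\frac\beta2(N-1)+1$. By affine invariance, a Riemannian Gaussian distribution may be centred at the identity. It then takes the form [1], [2]

$$
\mathbb P(dY)\ \propto\ \operatorname{etr}\Big[-\frac{\log^2Y}{2\sigma^2}\Big]\det(Y)^{-N_\beta}\{dY\}.\tag{1}
$$

Here $\operatorname{etr}=\exp\circ\operatorname{tr}$, $\det Y$ is the product of the $N$ eigenvalues, and $\{dY\}$ is Lebesgue measure on self-adjoint matrices.

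Denote the ordered eigenvalues by $y_i=e^{r_i}$. Almost surely, $r$ belongs to the convex cone

$$
C=\{r\in\mathbb R^N: r_1<\dots<r_N\}.
$$

The standard formula for integration in polar coordinates [2] shows that $r$ has density

$$
\frac{1}{z_\beta(\sigma)}\,D(r)^\beta e^{-|r|^2/2\sigma^2}\quad\text{on }C,\qquad D(r)=\prod_{i<j}2\sinh\frac{r_j-r_i}{2},\tag{2}
$$

where $|r|$ is the Euclidean norm and

$$
z_\beta(\sigma)=\int_C D(r)^\beta e^{-|r|^2/2\sigma^2}\,dr.\tag{3}
$$

The normalising factor of (1) is $z_\beta(\sigma)$ times a constant independent of $\sigma$. Formulae (2) and (3) make sense for all $\beta>0$, and are used as definitions in that generality.

The normalisation (3) agrees with equations (10) and (18) of [1]. Equation (7) of [1] has $\sinh$ in place of $2\sinh$, which multiplies $z_\beta$ by $2^{-\beta N(N-1)/2}$.

Finally, for $\lambda\in\mathbb R^N$, let

$$
D_\lambda(r)=\det\big[e^{\lambda_jr_i}\big]=\sum_{\tau\in S_N}\operatorname{sgn}(\tau)\,e^{\langle\tau\lambda,r\rangle}.
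$$

Vandermonde's identity says that $D=D_\rho$, where $\rho_j=j-\frac{N+1}2$. Note that $|\rho|^2=N(N^2-1)/12$.

## III. Main results

The three propositions below are numbered as in [1]. The first identifies (1) with a log-normal ensemble.

**Proposition 1.** *If $Y$ has distribution (1), then $X=e^{N_\beta\sigma^2}Y$ has a density proportional to $\operatorname{etr}[-\log^2(X)/2\sigma^2]$, with respect to $\{dX\}$ on $\mathcal P_N^\beta$.*

As in [1] and [3], this follows by completing a square, and it is included only for completeness. The main theorem is the next statement.

**Proposition 2.** *Fix $\beta>0$ and $t>0$, and let $\sigma^2=t/N$. As $N\to\infty$,*

$$
\frac1{N^2}\log z_\beta(\sigma)=\frac\beta2\,\Phi\Big(\frac{\beta t}2\Big)+O\Big(\frac{\log N}N\Big),\tag{4}
$$

*where, with $\mathrm{Li}_3(\eta)=\sum_{k\ge1}\eta^k/k^3$,*

$$
\Phi(\xi)=\frac\xi6-\frac{\pi^2}{6\xi}-\frac{\mathrm{Li}_3(e^{-\xi})-\mathrm{Li}_3(1)}{\xi^2}.\tag{5}
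$$

*The error bound is uniform for $t$ in compact subsets of $(0,\infty)$.*

With $\sinh$ in place of $2\sinh$, one subtracts $\frac\beta2\log2$ from the limit. Two differences from [1] need to be pointed out.

First, the term $-\pi^2/(6\xi)$ is absent from the formula printed in [1], and that formula is false without it. The omission occurs in evaluating $\int_0^1(1-x)\log(1-e^{-\xi x})\,dx$. This integral is negative, but is assigned the positive value $(\mathrm{Li}_3(1)-\mathrm{Li}_3(e^{-\xi}))/\xi^2$. Its correct value is computed in (12) below, and also follows from [6, eqs. (20)–(21)].

Second, an informal argument in [1] suggests an error of order $N^{-2}$. That rate is not part of the proposition stated there, and it does not hold for $z_\beta$. Appendix A-D shows that, for $\beta=2$, the error in (4) is asymptotic to $\log(2\pi)/N$. Full expansions for broad classes of $\beta$-ensembles are available by much heavier methods [16].

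The last result concerns the mean eigenvalue distribution $\hat\nu_\beta=\mathbb E\big[\frac1N\sum_i\delta_{y_i}\big]$.

**Proposition 3.** *Fix $\beta>0$ and $t>0$, and let $\sigma^2=t/N$ and $\xi=\beta t/2$. As $N\to\infty$, $\hat\nu_\beta$ converges weakly to the probability distribution with density*

$$
n(y|\xi)=\frac1{\pi\xi y}\arctan\frac{\sqrt{4e^\xi y-(y+1)^2}}{y+1},\qquad a\le y\le b,\tag{6}
$$

*where $a=e^\xi\big(1-\sqrt{1-e^{-\xi}}\big)^2$ and $b=e^\xi\big(1+\sqrt{1-e^{-\xi}}\big)^2$.*

Since $ab=1$, these are the endpoints given in [1]. The proof reduces to $\beta=2$ by showing that $r$ stays near the mode of (2), which depends on $\beta$ and $\sigma$ only through $\beta\sigma^2$. Log-concavity of ordered eigenvalues is a familiar tool (see [17], [18] for recent uses). The bound on the distance to the mode is a standard property of strongly log-concave laws [19], reproved here in Lemma 3.

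For $\beta=2$, Forrester [11] obtained (6) from the moments, using Schur functions, little $q$-Jacobi polynomials and Stieltjes inversion. The proof below also uses moments, but writes them as contour integrals, a device employed for torus knots in [20]. On a suitable circle, one integration by parts then displays the density.

## IV. Towards parameter estimation

The maximum-likelihood estimate of $\sigma$ is found by equating

$$
\phi(\sigma)=\sigma^3\frac{d}{d\sigma}\log z_\beta(\sigma)
$$

with the mean squared distance from the data to their Fréchet mean [1], [2]. Applications therefore require the derivative of (4).

Differentiating the limit is legitimate. By Hölder's inequality, $N^{-2}\log z_\beta$ is a convex function of $1/t$, and its derivative in that variable is $-\phi(\sigma)/2N$. When differentiable convex functions converge pointwise to a differentiable function on an open interval, their derivatives converge too, since they are trapped between difference quotients. Hence

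$$
\frac{\phi(\sigma)}N\longrightarrow 2\xi^2\Phi'(\xi),\qquad \xi=\frac{\beta t}2.\tag{7}
$$

The restored term in (5) contributes the constant $\pi^2/3$ to this limit. It is small beside the leading term $\xi^2/3$ when $\xi$ is large, but it cannot be neglected for concentrated data.

## Appendix A. Proofs of Propositions 1 to 3

### A. Proof of Proposition 1

Since $\log X=\log Y+N_\beta\sigma^2 I_N$, the density in (1) is

$$
\operatorname{etr}\Big[-\frac{\log^2Y}{2\sigma^2}-N_\beta\log Y\Big]=e^{NN_\beta^2\sigma^2/2}\operatorname{etr}\Big[-\frac{\log^2X}{2\sigma^2}\Big].
$$

Moreover, $\{dX\}$ is a constant multiple of $\{dY\}$. ∎

### B. Proof of Proposition 2

For $s>0$, define

$$
M(s)=\sup_{r\in C}D(r)^2e^{-|r|^2/2s}.
$$

This is finite, because $D$ grows at most exponentially. It does not involve $\beta$.

**Lemma 1.** *Let $\beta,\sigma>0$ and $0<\theta<1$. Put $s=\beta\sigma^2/2$ and $\kappa=(2\pi\sigma^2)^{N/2}/N!$. Then*

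$$
\kappa\,(1-\theta)^{N/2}M(\theta s)^{\beta/2}\ \le\ z_\beta(\sigma)\ \le\ \kappa\,(1-\theta)^{-N/2}M(s/\theta)^{\beta/2}.\tag{8}
$$

*Proof.* By symmetry, $\int_Ce^{-c|u|^2/2\sigma^2}du=\kappa\,c^{-N/2}$ for $c>0$. The upper bound follows on inserting $D(r)^\beta\le M(s/\theta)^{\beta/2}e^{\theta|r|^2/2\sigma^2}$ into (3).

For the lower bound, fix $p\in C$. If $u\in C$, every gap between coordinates of $p+u$ exceeds the corresponding gap of $p$. Since $\sinh$ is increasing and $|\cdot|^2$ is convex,

$$
D(p+u)\ge D(p),\qquad |p+u|^2\le\frac{|p|^2}\theta+\frac{|u|^2}{1-\theta}.
$$

Restricting the integral (3) to $p+C\subset C$ therefore gives

$$
z_\beta(\sigma)\ge D(p)^\beta e^{-|p|^2/2\theta\sigma^2}\,\kappa\,(1-\theta)^{N/2}.
$$

Take the supremum over $p$. ∎

**Lemma 2.** *For $s>0$ and $\lambda\in\mathbb R^N$,*

$$
\int_CD_\lambda(r)D(r)\,e^{-|r|^2/2s}dr=(2\pi s)^{N/2}e^{s(|\lambda|^2+|\rho|^2)/2}D(s\lambda).\tag{9}
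$$

*Proof.* The integrand is symmetric, so $\int_C=\frac1{N!}\int_{\mathbb R^N}$. As $D$ is antisymmetric, the $N!$ terms of $D_\lambda$ contribute equally to the latter integral. The left-hand side is thus

$$
\int_{\mathbb R^N}e^{\langle\lambda,r\rangle}D_\rho(r)\,e^{-|r|^2/2s}dr=(2\pi s)^{N/2}\sum_\tau\operatorname{sgn}(\tau)\,e^{s|\lambda+\tau\rho|^2/2}.
$$

Expanding the square gives (9). ∎

**The case $\beta=2$.** Take $\lambda=\rho$ in (9), and use $2\sinh(x/2)=e^{x/2}(1-e^{-x})$ to get

$$
\log z_2(\sqrt s)=\frac N2\log(2\pi s)+\frac{sN(N^2-1)}6+\sum_{m=1}^{N-1}(N-m)\log(1-e^{-ms}).\tag{10}
$$

Let $s=\xi/N$. The function $g(x)=(1-x)\log(1-e^{-\xi x})$ is nonpositive and increasing on $(0,1]$. Its Riemann sum $\frac1N\sum_{m=1}^Ng(m/N)$ therefore differs from its integral by at most $\int_0^{1/N}|g|=O(N^{-1}\log N)$. Hence, uniformly for $\xi$ in compact subsets of $(0,\infty)$,

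$$
\frac1{N^2}\log z_2\big(\sqrt{\xi/N}\big)=\frac\xi6+\int_0^1g(x)\,dx+O\Big(\frac{\log N}N\Big).\tag{11}
$$

Expand the logarithm in $g$. All terms have the same sign, so they can be integrated separately:

$$
\int_0^1g(x)\,dx=-\sum_{k\ge1}\frac1k\Big(\frac1{k\xi}-\frac{1-e^{-k\xi}}{k^2\xi^2}\Big)=\Phi(\xi)-\frac\xi6.\tag{12}
$$

**General $\beta$.** Put $\xi=\beta t/2$, $s=\xi/N$ and $\theta=1-1/N$. Apply Lemma 1 to $z_\beta(\sigma)$, to $z_2(\theta\sqrt s)$ and to $z_2(\sqrt s/\theta)$. In each case, the factors in front of $M$ have logarithm $O(N\log N)$. Writing $\lesssim$ for an inequality up to an additive $O(N\log N)$, this gives

$$
\log z_2(\theta\sqrt s)\ \lesssim\ \log M(\theta s)\ \lesssim\ \frac2\beta\log z_\beta(\sigma)\ \lesssim\ \log M(s/\theta)\ \lesssim\ \log z_2(\sqrt s/\theta).
$$

By (11) and (12), the two outer terms equal $N^2\Phi(\theta^{\pm2}\xi)+O(N\log N)$. Since $\Phi$ is smooth on $(0,\infty)$, both equal $N^2\Phi(\xi)+O(N\log N)$. All these bounds are locally uniform in $t$, and (4) follows. ∎

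### C. Proof of Proposition 3

Keep $s=\beta\sigma^2/2=\xi/N$. The function $D(r)^2e^{-|r|^2/2s}$ is positive on $C$, and vanishes on its boundary and at infinity. Choose a point $p\in C$ where it is maximal. This choice depends only on $N$ and $s$.

**Lemma 3.** *If $r$ has density (2), then $\mathbb E|r-p|^2\le2N\sigma^2$.*

*Proof.* The density of $u=r-p$ is proportional to $h(u)e^{-|u|^2/2\sigma^2}$, where

$$
h(u)=D(p+u)^\beta e^{-\langle p,u\rangle/\sigma^2}\quad\text{on }C-p,
$$

and $h=0$ elsewhere. Since $\log\sinh$ is concave on $(0,\infty)$, $\log h$ is concave on $C-p$. Its gradient vanishes at $0$, by the choice of $p$. Thus $h$ is nonincreasing along rays from $0$. Substituting $u/\sqrt2$ for $u$ yields

$$
\int h(u)e^{-|u|^2/2\sigma^2}du=2^{-N/2}\int h\big(u/\sqrt2\big)e^{-|u|^2/4\sigma^2}du\ \ge\ 2^{-N/2}\int h(u)e^{-|u|^2/4\sigma^2}du.
$$

This says that $\mathbb E\,e^{|u|^2/4\sigma^2}\le2^{N/2}$. By Jensen's inequality, $\mathbb E|u|^2\le2N\sigma^2\log2$. ∎

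**Reduction to $\beta=2$.** If $f$ is bounded and 1-Lipschitz, Lemma 3 and the Cauchy–Schwarz inequality give

$$
\mathbb E\,\Big|\frac1N\sum_if(r_i)-\frac1N\sum_if(p_i)\Big|\le\sqrt2\,\sigma\longrightarrow0.
$$

The parameters $(\beta,\sigma)$ and $(2,\sqrt s)$ share the same point $p$. The two corresponding expectations of $\frac1N\sum_if(r_i)$ therefore differ by $o(1)$. Bounded Lipschitz functions determine weak convergence, and $r\mapsto e^r$ is a homeomorphism of $\mathbb R$ onto $(0,\infty)$. So it suffices to treat $\beta=2$ and $\sigma^2=s$.

**The moments.** Put $q=e^s$ and $B=q^N=e^\xi$, and fix an integer $k\ge1$. With $e_j$ the standard basis vectors, the definition of $D_\lambda$ gives $D(r)\sum_ie^{kr_i}=\sum_jD_{\rho+ke_j}(r)$. By Lemma 2,

$$
\mathbb E\sum_iy_i^k=\sum_jq^{k\rho_j+k^2/2}\,\frac{D(s\rho+ske_j)}{D(s\rho)}=q^{k^2/2}\sum_jq^{k(j-1)}\prod_{i\ne j}\frac{q^j-q^{i-k}}{q^j-q^i}.
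$$

The $j$-th term of the last sum, multiplied by $q^k-1$, is the residue at $w=q^j$ of

$$
w^{k-1}\prod_{i=1}^N\frac{w-q^{i-k}}{w-q^i}=w^{k-1}\prod_{l=0}^{k-1}\frac{w-q^{-l}}{w-Bq^{-l}},
$$

where the equality holds by telescoping. Sum these residues by integrating over the fixed circle $|w|=2B$. As $N\to\infty$, one has $q\to1$ and $N(q^k-1)\to k\xi$, and the integrand converges uniformly. Consequently,

$$
\int y^k\,d\hat\nu_2\longrightarrow\frac1{2\pi\mathrm i\,k\xi}\oint J(w)^k\,\frac{dw}w,\qquad J(w)=\frac{w(w-1)}{w-B}.\tag{13}
$$

**The density.** The only pole of the integrand in (13) is $B$. Move the contour to the anticlockwise circle $\Gamma$ given by $|w-B|^2=B(B-1)$. This circle lies in the right half-plane and encloses $1$ and $B$. On $\Gamma$,

$$
J(w)=w+B-1+\frac{B(B-1)}{w-B}=2\operatorname{Re}w-1,\qquad |w|^2=B\,J(w).
$$

Thus $y=J(w)$ is real. It runs from $b$ to $a$ on the upper half of $\Gamma$, and back on the lower half. From $\operatorname{Re}w=(y+1)/2$ and $|w|^2=By$, the principal logarithm on the upper and lower halves is, respectively,

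$$
\log w=\tfrac12\log(By)\pm\mathrm i\pi\xi\,y\,n(y|\xi).
$$

The real parts cancel between the two halves. So, for every integer $k\ge0$,

$$
\int_a^by^k\,n(y|\xi)\,dy=-\frac1{2\pi\mathrm i\,\xi}\oint_\Gamma J(w)^{k-1}J'(w)\log w\,dw.\tag{14}
$$

For $k=0$, the residues at the zero $1$ and the pole $B$ of $J$ show that (14) equals $(\log B-\log1)/\xi=1$. Hence (6) is a probability density. For $k\ge1$, integration by parts turns (14) into the limit in (13).

All moments of $\hat\nu_2$ therefore converge to those of (6). Convergence of moments to those of a compactly supported probability distribution implies weak convergence [21, Sec. 30]. ∎

### D. Remark on the error term

This remark is not needed for the propositions. Let $\beta=2$ and $s=t/N$. In (10), write

$$
\log(1-e^{-ms})=\log(ms)+\psi(m/N),\qquad \psi(x)=\log\frac{1-e^{-tx}}{tx}.
$$

The function $(1-x)\psi(x)$ is smooth on $[0,1]$ and vanishes at both ends. By the trapezoidal rule, the terms in $\psi$ contribute $N^2\int_0^1(1-x)\psi(x)\,dx+O(1)$. For the other terms, the asymptotic formula for the Barnes function [22, Sec. 5.17] gives

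$$
\sum_{m=1}^{N-1}(N-m)\log m=\frac{N^2}2\log N-\frac{3N^2}4+\frac N2\log2\pi+O(\log N).
$$

Since $\int_0^1(1-x)\log(tx)\,dx=\frac12\log t-\frac34$, it follows that

$$
\log z_2\big(\sqrt{t/N}\big)=N^2\Phi(t)+N\log2\pi+O(\log N),
$$

as claimed in Section III.

## References

[1] S. Said, S. Heuveline, and C. Mostajeran, "Riemannian statistics meets random matrix theory: towards learning from high-dimensional covariance matrices," arXiv:2203.00204, 2022.

[2] S. Said, H. Hajri, L. Bombrun, and B. C. Vemuri, "Gaussian distributions on Riemannian symmetric spaces: statistical learning with structured covariance matrices," *IEEE Trans. Inf. Theory*, vol. 64, pp. 752–772, 2018.

[3] L. Santilli and M. Tierz, "Riemannian Gaussian distributions, random matrix ensembles and diffusion kernels," *Nucl. Phys. B*, vol. 973, 115582, 2021.

[4] S. Said, "Statistical models and probabilistic methods on Riemannian manifolds," arXiv:2101.10855, 2021.

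[5] P. Deift, *Orthogonal Polynomials and Random Matrices: A Riemann–Hilbert Approach*. American Mathematical Society, 1999.

[6] S. Said, "Gaussian integrals on symmetric spaces (the complex case and beyond)," arXiv:2505.22672, 2025.

[7] P. J. Forrester, "Vicious random walkers in the limit of a large number of walkers," *J. Stat. Phys.*, vol. 56, pp. 767–782, 1989.

[8] M. Tierz, "Soft matrix models and Chern–Simons partition functions," *Mod. Phys. Lett. A*, vol. 19, pp. 1365–1378, 2004.

[9] M. Mariño, *Chern–Simons Theory, Matrix Models, and Topological Strings*. Oxford University Press, 2005.

[10] Y. Dolivet and M. Tierz, "Chern–Simons matrix models and Stieltjes–Wigert polynomials," *J. Math. Phys.*, vol. 48, 023507, 2007.

[11] P. J. Forrester, "Global and local scaling limits for the $\beta=2$ Stieltjes–Wigert random matrix ensemble," *Random Matrices Theory Appl.*, vol. 11, 2022; arXiv:2011.11783.

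[12] J. Saint Raymond, "Le volume des idéaux d'opérateurs classiques," *Studia Math.*, vol. 80, pp. 63–75, 1984.

[13] T. Bloom, N. Levenberg, and F. Wielonsky, "Logarithmic potential theory and large deviation," arXiv:1407.7481, 2014.

[14] G. Ben Arous and A. Guionnet, "Large deviations for Wigner's law and Voiculescu's non-commutative entropy," *Probab. Theory Related Fields*, vol. 108, pp. 517–542, 1997.

[15] G. W. Anderson, A. Guionnet, and O. Zeitouni, *An Introduction to Random Matrices*. Cambridge University Press, 2010.

[16] G. Borot and A. Guionnet, "Asymptotic expansion of beta matrix models in the one-cut regime," arXiv:1107.1167, 2011.

[17] J. Baslingker, M. Krishnapur, and M. Madiman, "Log-concavity in one-dimensional Coulomb gases and related ensembles," arXiv:2412.15116, 2024.

[18] S. G. G. Johnston, "Log-concavity and concentration bounds for $\beta$-ensemble gaps," arXiv:2601.04869, 2026.

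[19] A. Durmus and É. Moulines, "High-dimensional Bayesian inference via the unadjusted Langevin algorithm," *Bernoulli*, vol. 25, pp. 2854–2882, 2019.

[20] A. Brini, B. Eynard, and M. Mariño, "Torus knots and mirror symmetry," *Ann. Henri Poincaré*, vol. 13, pp. 1873–1910, 2012.

[21] P. Billingsley, *Probability and Measure*, 3rd ed. Wiley, 1995.

[22] F. W. J. Olver et al., Eds., *NIST Handbook of Mathematical Functions*. Cambridge University Press, 2010.
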